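# Loss of Stabilizability in Data-driven Policy Iteration: Failure on Open Sets of Initializations

Claude

*Autonomous unpublished manuscript*

## Abstract

This article asks whether indirect data-driven control regulates an unknown linear plant from almost every initialization. We study recursive least squares in closed loop with policy iteration, or with the exact Riccati solution, for the linear quadratic regulator with positive definite weights. The answer is negative, even without noise or modeling error. For every controllable plant and every episode length, there is a nonempty open set of initial states, estimates and information matrices from which the undithered state stays bounded but never approaches zero. Every estimate is stabilizable and every gain stabilizes its estimate, yet the estimates converge to an unstabilizable model. The cause is a two-cycle of the logistic map inside the interconnection of estimator and controller. For normalized least squares, on every first-order plant with two inputs and a nonzero input matrix, a three-cycle produces exponential divergence from an open set of initializations. For large initial states, this divergence survives bounded noise and persistent bounded dither.

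## 1 Introduction

Indirect data-driven control alternates between fitting a model and designing a controller for it. Song and Iannelli [1] analyze a basic instance: recursive least squares (RLS) combined with policy iteration (PI) for the linear quadratic regulator (LQR), with noise-free data and arbitrary excitation. They bound the error of the cost kernel under two assumptions. Each estimate must be stabilizable, and each computed kernel must dominate the Riccati solution of the estimate. They suggest that, in practice, the second assumption can be replaced by checking that the gain stabilizes the estimate. They leave open the stability of the loop in which the computed gains drive the plant [1, Section 5.5].

This question contains an older one. Without noise, least-squares estimates converge, and certainty-equivalent designs regulate the plant when the limit is stabilizable [2, 3]. Nothing in RLS makes the limit stabilizable. Remedies for this *loss of stabilizability* include external excitation [4], modified estimates [5, 6], switching [7] and random regularization [8]. Recent adaptive LQR schemes still use switching, excitation or a fallback controller [9, 10]. However, unstabilizable models form a null set. One may therefore expect that, in the noise-free case, a randomly chosen initialization makes these remedies unnecessary. We prove that this expectation is false.

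The closest negative results concern different phenomena. Closed-loop identification can leave the gain at a stabilizing but suboptimal value [11, 12]. Adaptive loops can be periodic or chaotic when the model order is too low [13], and least-squares regulators can be destabilized by adversarial bounded disturbances [14]. Townley [15] found an adaptive nonlinear controller whose limiting parameter is destabilizing on an open set of initial conditions, but the state is still regulated there. To our knowledge, no earlier work shows that the unmodified least-squares LQ regulator fails to regulate on an open set when the model class is correct and there is no noise.

The contributions are the following:

1. For every controllable plant, regulation without dither fails on a nonempty open set of initializations (Theorem 1). The initial information matrix is part of the initialization.
2. In every dimension, the failure also occurs when that matrix is a prescribed multiple of the identity, for suitable weights and an open set of plants (Corollary 1).
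3. With normalized RLS and per-sample updates, first-order two-input plants diverge exponentially from an open set of initializations. For large initial states, this persists under bounded noise and dither (Theorem 2).

Section 2 gives the setting. Sections 3 and 4 treat ordinary and normalized RLS. Section 5 discusses the results and Section 6 concludes. The proofs are in the appendices.

### Notation

The norm $\|\cdot\|$ is Euclidean or spectral unless stated otherwise. A matrix is Schur if its eigenvalues lie in the open unit disc. For a gain $K$ we put
$$F_K=\begin{bmatrix}I\\K\end{bmatrix},\qquad E=\begin{bmatrix}0\\I\end{bmatrix}.$$
The multipliers of a $k$-cycle of a map are the eigenvalues of the Jacobian of the $k$-fold iterate on the cycle. The cycle is attracting if they lie in the open unit disc.

## 2 Problem Setting and Preliminaries

Consider the plant
$$x_{t+1}=Ax_t+Bu_t=\theta d_t,\qquad \theta=[A\ \ B],\qquad d_t=\begin{bmatrix}x_t\\u_t\end{bmatrix},\tag{1}$$
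with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^m$ and $t\ge1$. The cost is $\sum_t (x_t^\top Qx_t+u_t^\top Ru_t)$, where $Q\succ0$ and $R\succ0$.

### 2.1 Model-based policy iteration

A gain $K$ stabilizes a model $\hat\theta=[\hat A\ \ \hat B]$ if $L=\hat\theta F_K$ is Schur. In that case define
$$\mathcal L_L(W)=\sum_{k\ge0}(L^\top)^kWL^k,\qquad P(\hat\theta,K)=\mathcal L_L(Q+K^\top RK),$$
and the optimality residual
$$\Gamma(\hat\theta,K)=RK+\hat B^\top P(\hat\theta,K)L.$$
Policy improvement is the map
$$\mathcal G(\hat\theta,P)=-(R+\hat B^\top P\hat B)^{-1}\hat B^\top P\hat A.$$

Started from a stabilizing gain, the iteration $K\mapsto\mathcal G(\hat\theta,P(\hat\theta,K))$ remains stabilizing and converges to the optimal gain $K^*(\hat\theta)$ [16]. In particular, $K^*(\hat\theta)$ is the only stabilizing gain with $\Gamma=0$. It depends continuously on the stabilizable model $\hat\theta$.

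### 2.2 Online parameter estimation with RLS

One sample updates the estimate $\hat\theta$ and the information matrix $H\succ0$ by
$$H^+=H+dd^\top,\qquad \hat\theta^+=\hat\theta+\frac{(x^+-\hat\theta d)(\Omega d)^\top}{1+d^\top\Omega d},\qquad \Omega=H^{-1}.\tag{2}$$
For data from (1), the matrix $(\theta-\hat\theta)H$ is constant, because $\hat\theta^+H^+=\hat\theta H+\theta dd^\top$.

## 3 Indirect Policy Iteration in Closed Loop

### 3.1 Algorithm definition

Fix an episode length $\tau\ge1$. Episode $i\ge1$ starts from $(\hat\theta_{i-1},H_{i-1},K_i)$ and has three steps.

- Evaluate $\hat P_i=P(\hat\theta_{i-1},K_i)$.
- Apply $u_t=K_ix_t+e_t$ for $\tau$ samples, where $e_t$ is an optional dither. Run (2) on these samples to obtain $(\hat\theta_i,H_i)$.
- Update the gain by one of the rules
$$\text{(PI)}\quad K_{i+1}=\mathcal G(\hat\theta_i,\hat P_i),\qquad\qquad\text{(CE)}\quad K_{i+1}=K^*(\hat\theta_i).$$

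Rule (PI) is the indirect policy iteration of [1]. Rule (CE) is the classical certainty-equivalent regulator. For (PI), an *initialization* is a tuple $(x_1,\hat\theta_0,H_0,K_1)$. For (CE), it is a tuple $(x_1,\hat\theta_0,H_0)$, and $K_1=K^*(\hat\theta_0)$.

### 3.2 Closed-loop analysis

Near an unstabilizable model, the gain is very sensitive to the estimate. This sensitivity can offset the decay of the RLS steps. The loop then contains a fast recursion with a slowly moving parameter. We first collect the facts about such recursions that we need.

#### 3.2.1 Properties of slow–fast sequences

The first lemma is a form of the standard averaging argument; see [17] for averaging in adaptive systems.

**Lemma 1.** *Let $\Phi:\mathbb R^p\times\mathbb R\to\mathbb R^p$ and $f:\mathbb R^p\times\mathbb R\to\mathbb R$ be smooth. Suppose $\Phi(\cdot,\rho_*)$ has an attracting cycle $\mathcal O=\{Y^1,\dots,Y^k\}$, with continuation $Y^j(\rho)$. Suppose that*
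$$\bar f(\rho)=\frac1k\sum_{j=1}^k f(Y^j(\rho),\rho)$$
*satisfies $\bar f(\rho_*)=0$ and $\bar f'(\rho_*)<0$. Then for every $\delta>0$ there is $\varepsilon>0$ with the following property. A finite sequence that starts within $\varepsilon$ of $(Y^1,\rho_*)$ and satisfies*
$$\|Y_{i+1}-\Phi(Y_i,\rho_i)\|\le\varepsilon,\qquad |\rho_{i+1}-\rho_i-\gamma_if(Y_i,\rho_i)|\le\varepsilon\gamma_i,$$
*where $0<\gamma_i\le\varepsilon$ and $|\gamma_{i+1}/\gamma_i-1|\le\varepsilon$, stays within $\delta$ of $\mathcal O\times\{\rho_*\}$.*

The second lemma records two classical cycles of the logistic map [18].

**Lemma 2.**

1. *For $2<\rho<\sqrt6$, the map $y\mapsto y+\rho y(1-y)$ has an attracting two-cycle with mean $\frac12+\frac1\rho$. At $\rho=\frac{13}6$ the cycle is $\{\frac{10}{13},\frac{15}{13}\}$.*
2. *For $\rho>\sqrt8$ close enough to $\sqrt8$, the map $y\mapsto y+y(\rho-y)$ has an attracting three-cycle contained in $(0.57,\infty)$, with mean*
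$$M(\rho)=\frac{1+\rho}2+\frac{1-\sqrt{\rho^2-8}}6 .$$

Both lemmas are proved in Appendix A.

#### 3.2.2 Failure of regulation

**Assumption 1.** The plant is stabilizable, and there is a gain $K_\circ$ such that $A+BK_\circ$ is invertible, has a simple eigenvalue $1$, and has all other eigenvalues in the open unit disc.

By pole placement, every controllable plant satisfies Assumption 1. This includes controllable plants that are stable in open loop.

**Theorem 1.** *Let Assumption 1 hold. Fix $Q\succ0$, $R\succ0$, $\tau\ge1$, and either rule (PI) or (CE). There are constants $\eta,c_1,c_2>0$ and a nonempty open set $\mathcal U$ of initializations with the following property. For every initialization in $\mathcal U$ and every dither with $\|e_t\|\le\eta/t$:*

1. *the algorithm is defined for all time, $K_1$ stabilizes the plant, and each $K_i$ stabilizes both $\hat\theta_{i-1}$ and $\hat\theta_i$;*
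2. *$c_1\le\|x_t\|\le c_2$ for all $t$, so the cost is infinite;*
3. *$\hat\theta_i$ converges to an unstabilizable model, and $c_1i\le\|\hat P_i\|\le c_2i$.*

The proof is in Appendix B.

**Remark 1 (Interpretation).** Let $h$ be the information accumulated along the slow mode of $A+BK_\circ$. Let $y$ be the prediction error relative to the amplitude of that mode, multiplied by $h$. Let $\rho$ be a suitable multiple of the squared amplitude. The proof shows that, up to uniformly small errors, one episode acts as
$$y\mapsto y+\rho y(1-y),\qquad \rho\mapsto\rho+\frac{2\tau}h\,\rho\Big(y-\frac{25}{26}\Big).$$
On the two-cycle, the mean of $y$ decreases with $\rho$. If the state shrinks, this mean rises above $25/26$ and the state grows again. Adaptation therefore holds the plant near the nonzero amplitude given by $\rho=13/6$.

Theorem 1 chooses $H_0$ to suit the plant. The customary choice of $H_0$ is also affected.

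**Corollary 1.** *For all $n,m,\tau\ge1$, all $\alpha>0$ and either rule, there are weights $Q,R\succ0$ such that the conclusions of Theorem 1 hold with $H_0=\alpha I$ on a nonempty open set of plants and remaining initial data.*

The proof is in Appendix B.7.

**Corollary 2.** *For an initialization in $\mathcal U$ and any dither with $\|e_t\|\le\sigma$, where $0<\sigma\le\eta$, the first $\lfloor\eta/\sigma\rfloor$ samples incur a cost of at least $c/\sigma$. The constant $c>0$ does not depend on $\sigma$.*

*Proof.* On these samples $\|e_t\|\le\eta/t$. By causality, item 2 of Theorem 1 applies to them. ∎

## 4 Indirect Policy Iteration with Normalization

Regressors are often normalized to make the estimator robust [19]. In *normalized RLS*, the data $(d,x^+)$ in (2) are replaced by $(d,x^+)/\sqrt{1+\|d\|^2}$. In this section the plant may also be disturbed:
$$x_{t+1}=ax_t+Bu_t+w_t,\qquad x_t\in\mathbb R,\quad u_t\in\mathbb R^2.\tag{3}$$

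**Theorem 2.** *Fix $a\in\mathbb R$, $B\ne0$, $Q>0$ and $R\succ0$. Use normalized RLS with $\tau=1$, $K_1=K^*(\hat\theta_0)$, and either rule (PI) or (CE). There are $\eta>0$ and a nonempty open set $\mathcal V$ of pairs $(\hat\theta_0,H_0)$ with the following property. If $(\hat\theta_0,H_0)\in\mathcal V$, $|x_1|\ge1$ and*
$$|w_t|+\|e_t\|\le\eta\,2^t|x_1|\qquad\text{for all }t,\tag{4}$$
*then every estimate is controllable, every $K_i$ stabilizes $\hat\theta_{i-1}$, and*
$$|x_{t+1}|\ge2|x_t|\qquad\text{for all }t.$$

The proof is in Appendix C.

**Remark 2 (Noise and excitation).** Any bounded noise and dither satisfy (4) once $|x_1|$ is large. I.i.d. Gaussian noise and dither with zero mean satisfy (4) with positive probability, and this probability tends to one as $|x_1|\to\infty$. Persistent additive excitation therefore does not guarantee stability.

## 5 Discussion

### 5.1 Assumptions on the estimates

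In Theorem 1 every estimate is stabilizable and every gain stabilizes its estimate, yet $\hat P_i$ is unbounded. Hence the second assumption of [1, Theorem 6] cannot be weakened to this check. Each individual check succeeds while the stability margin of the estimated loop decays like $1/i$. We do not claim that our trajectories satisfy the stronger assumption made in [1].

### 5.2 The role of identification

The initial gain in Theorem 1 stabilizes the plant, so keeping it fixed would regulate the state. Exact policy iteration from that gain would converge to the optimum. So would the direct scheme of [1], whenever its data conditions hold. The failure comes from the feedback between identification and design.

### 5.3 Scope

The two results are compared below.

| | Theorem 1 | Theorem 2 |
|---|---|---|
| Estimator | RLS | normalized RLS |
| Plants | all controllable plants | $n=1$, $m=2$, $B\neq0$ |
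| Episode length | any fixed $\tau$ | $\tau=1$ |
| Perturbations allowed | dither of size $\eta/t$ | noise and dither obeying (4) |
| Fast attractor | two-cycle | three-cycle |
| State | bounded, away from zero | diverges exponentially |

The open sets we construct are small, and their estimates lie near unstabilizable models. We do not estimate the size of the full basins. What is proved is that failure has positive probability under every distribution of the initialization with full support.

## 6 Conclusion

Unstabilizable models can attract open sets of trajectories of a correctly parametrized, noise-free adaptive loop. Without dither, indirect policy iteration and the least-squares LQ regulator fail to be almost globally regulating on every controllable plant. With normalization, first-order two-input plants can diverge exponentially. Two questions remain open: whether ordinary RLS can give unbounded states on a set of positive measure, and whether Theorem 2 has a single-input counterpart.

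## Appendix A

### A.1 Proof of Lemma 1

Choose a norm in which the $k$-fold iterate of $\Phi(\cdot,\rho)$ contracts by a factor $\kappa<1$ near $Y^1$, for all $\rho$ near $\rho_*$. For small $r>0$ put $\varepsilon=r^3$ and
$$\mathcal S=\{(Y,\rho):|\rho-\rho_*|\le r,\ \|Y-Y^1(\rho)\|\le r^2\}.$$
The sequence starts in $\mathcal S$. Suppose $(Y_i,\rho_i)\in\mathcal S$. During the next $k$ steps, $\rho$ moves by $O(r^3)$ and $Y$ follows the cycle at $\rho_i$ to within $O(r^2)$. Hence
$$\|Y_{i+k}-Y^1(\rho_{i+k})\|\le\kappa r^2+O(r^3)\le r^2$$
and
$$\rho_{i+k}-\rho_*=\big(1+k\gamma_i\bar f'(\rho_*)\big)(\rho_i-\rho_*)+O(\gamma_ir^2).$$
Since $\bar f'(\rho_*)<0$, the last expression has modulus at most $r$ when $r$ is small. The sequence thus returns to $\mathcal S$ every $k$ steps and stays within $O(r)$ of $\mathcal O\times\{\rho_*\}$. ∎

### A.2 Proof of Lemma 2

For item 1, the cycle is $y_\pm=(\rho+2\pm\sqrt{\rho^2-4})/(2\rho)$, and its multiplier is $5-\rho^2$.

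For item 2, put $s=\frac{1+\rho}2-y$ and $\sigma=\frac12(\sqrt{\rho^2-8}-1)$. The map becomes $s\mapsto s^2+c$ with $c=-(\sigma^2+\sigma+2)$. Let
$$p(s)=s^3-\sigma s^2-(\sigma^2+2\sigma+3)s+\sigma^3+2\sigma^2+3\sigma+1 .$$
Expansion gives $p(s^2+c)=-p(s)p(-s)$, so the map sends roots of $p$ to roots of $p$.

At $\rho=\sqrt8$ we have $\sigma=-\frac12$ and $c=-\frac74$. Sign changes place one root in each of $(-\frac74,-\frac32)$, $(1,\frac43)$ and $(-\frac12,0)$. The image of each interval meets only the next one, cyclically. The roots therefore form a three-cycle, and this persists for nearby $\sigma$.

The multiplier is eight times the product of the roots, namely $-8(\sigma^3+2\sigma^2+3\sigma+1)$. At $\sigma=-\frac12$ it equals $1$ and has derivative $-14$. So the cycle is attracting for slightly larger $\sigma$. The roots sum to $\sigma$, which gives $M$. Finally, $\frac{1+\sqrt8}2-\frac43>0.57$. ∎

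## Appendix B: Proof of Theorem 1

Write $\theta_\circ=[A_\circ\ \ B_\circ]$ for the given plant. The proof also covers actual plants $\theta$ close to $\theta_\circ$. Set $\rho_*=\frac{13}6$ and $\mu=\frac12+\frac1{\rho_*}=\frac{25}{26}$.

### B.1 The singular estimate

Let $L_\circ=\theta_\circ F_{K_\circ}$. Choose $\xi,v$ with $L_\circ\xi=\xi$, $v^\top L_\circ=v^\top$ and $v^\top\xi=1$. Put $\mathcal N=\ker v^\top$ and $b=B_\circ^\top v$. Stabilizability gives $b\ne0$.

For $L$ near $L_\circ$, let $\lambda_L,\xi_L,v_L$ be the eigenvalue and eigenvectors continuing $1,\xi,v$, normalized by $v_L^\top\xi=v_L^\top\xi_L=1$. The matrices $L^k-\lambda_L^k\xi_Lv_L^\top$ decay geometrically, uniformly in $L$. Thus, whenever $\lambda_L<1$,
$$\mathcal L_L(W)=\frac{\xi_L^\top W\xi_L}{1-\lambda_L^2}\,v_Lv_L^\top+\mathcal R_L(W),\tag{5}$$
where the linear map $\mathcal R_L$ is continuous on a full neighborhood of $L_\circ$. As a bilinear form on $\ker v_L^\top$, $\mathcal R_L(W)$ equals $\sum_k(L^\top)^kWL^k$.

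Let $P_\circ=\mathcal R_{L_\circ}(Q+K_\circ^\top RK_\circ)$, which is positive definite on $\mathcal N$. For a basis matrix $N$ of $\mathcal N$, put $P_\circ^\dagger=N(N^\top P_\circ N)^{-1}N^\top$, with $P^\dagger_\circ=0$ if $n=1$. Block inversion of (5) shows that
$$\mathcal L_L(Q+K^\top RK)^{-1}\to P_\circ^\dagger\qquad\text{as }(L,K)\to(L_\circ,K_\circ),\ \lambda_L<1.\tag{6}$$

With $C=[-K_\circ\ \ I]$, define
$$\hat B_\circ=-P_\circ^\dagger L_\circ^{-\top}K_\circ^\top R,\qquad\hat\theta_\circ=[L_\circ\ \ 0]+\hat B_\circ C .$$
This is a boundary point of the set of closed-loop consistent estimates studied in [11, 12]. It satisfies
$$v^\top\hat B_\circ=0,\qquad v^\top\hat A_\circ=v^\top,\qquad\theta_\circ-\hat\theta_\circ=(B_\circ-\hat B_\circ)C.\tag{7}$$
Since $P_\circ^\dagger P_\circ$ is the identity on $\mathcal N$, also
$$(RK_\circ+\hat B_\circ^\top P_\circ L_\circ)x=0\qquad(x\in\mathcal N).\tag{8}$$

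We will use the constants
$$G=R+\hat B_\circ^\top P_\circ\hat B_\circ\succ0,\qquad \pi=\frac{\xi^\top(Q+K_\circ^\top RK_\circ)\xi}{2\mu},$$
$$\tilde b=\frac{G^{-1}b}{b^\top G^{-1}b},\qquad \Sigma=\frac G2+\frac{bb^\top}{2\,b^\top G^{-1}b}.$$

### B.2 Coordinates

Let $\zeta>0$ be a small parameter. Constants in $O(\cdot)$ do not depend on $\zeta$ or on time. The symbol $o(1)$ denotes a quantity that tends to zero with $\zeta$, uniformly in time.

Put $\ell=[v^\top\ 0]^\top$. At any sample, with running estimate $\hat\theta$ and current gain $K$, define
$$h=\ell^\top H\ell,\qquad\bar d=\begin{bmatrix}\bar x\\\bar u\end{bmatrix}=\frac{H\ell}h,\qquad z=v^\top x,\qquad\rho=\frac{\tau\pi z^2}\zeta,$$
$$X=h\Big(\frac xz-\bar x\Big)\in\mathcal N,\qquad D=h(K\bar x-\bar u),\qquad y=1+b^\top D,$$
$$g=(\theta-[I\ \ 0])H\ell,\qquad q=(\theta-\hat\theta)H\ell .$$
By Section 2.2, $q$ is constant in time.

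With $\omega=F_KX+E(D+he/z)$ we have $d=z(\bar d+\omega/h)$. This gives the exact identities
$$\Omega d=\frac zh(\ell+\Omega\omega),\qquad x^+-\hat\theta d=\frac zh\big(q+(\theta-\hat\theta)\omega\big),\qquad x^+-x=\frac zh\big(g+(\theta-[I\ \ 0])\omega\big).\tag{9}$$
Moreover, $H\ell=hF_K\bar x-ED$. For $L=\hat\theta F_K$ this yields
$$h(L-I)\bar x=g-q+\hat BD.\tag{10}$$

We group the variables that will hardly move as
$$\Xi=(\hat\theta,\ \zeta\Omega,\ \bar d,\ g),\qquad \Xi_\circ=(\hat\theta_\circ,\ C^\top\Sigma C,\ F_{K_\circ}\xi,\ (1-\mu)\xi).$$
The dynamics of $(D,\rho)$ will be governed by
$$\Phi(D,\rho)=D-\rho\,y\,G^{-1}\Sigma D,\qquad f(D,\rho)=\rho(y-\mu).\tag{11}$$

Write $D=(y-1)\tilde b+D_\perp$ with $b^\top D_\perp=0$. Since $G^{-1}\Sigma=\frac12(I+\tilde bb^\top)$, the map $\Phi$ reads
$$y\mapsto y+\rho y(1-y),\qquad D_\perp\mapsto(1-\rho y/2)D_\perp .$$
At $\rho_*$ it has the two-cycle $\mathcal O$ given by $y\in\{\frac{10}{13},\frac{15}{13}\}$ and $D_\perp=0$. Its multipliers are $\frac{11}{36}$ in $y$ and $-\frac1{24}$ in $D_\perp$. By Lemma 2, $\bar f(\rho)=1-\rho/\rho_*$. Thus Lemma 1 applies to (11).

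### B.3 Initialization

Take $\theta=\theta_\circ$, $h=\zeta^{-2}$ and $D=-\frac3{13}\tilde b$, so that $y=\frac{10}{13}$.

The matrix $[A_\circ-I\ \ B_\circ]$ is surjective and annihilates $F_{K_\circ}\xi$. So there is $d_*$ with $[A_\circ-I\ \ B_\circ]d_*=\xi$ and $\ell^\top d_*=0$. Define
$$\bar d=F_{K_\circ}\xi+\frac{1-\mu}h\,d_*,\qquad x_1=\sqrt{\frac{\zeta\rho_*}{\tau\pi}}\;\bar x,\qquad K_1=K_\circ+\Big(\bar u+\frac Dh-K_\circ\bar x\Big)v^\top,$$
$$H_0^{-1}=\frac{\ell\ell^\top}h+J^\top\Big(\frac{C^\top\Sigma C}\zeta+I\Big)J,\qquad J=I-\bar d\ell^\top.$$
Then $H_0\succ0$ and $H_0\ell=h\bar d$. Hence $h$, $\bar d$ and $D$ agree with their definitions in B.2. Also $X=0$, $\rho=\rho_*$ and $g=(1-\mu)\xi$.

We have $K_1=K_\circ+O(1/h)$, and $v$ is a left eigenvector of $\theta F_{K_1}$ with eigenvalue $1+(y-\mu)/h<1$. So $K_1$ stabilizes the plant.

Next let
$$L=L_\circ+\Big(\bar x-L_\circ\bar x+\frac{\hat B_\circ D-\mu\xi}h\Big)v^\top .$$
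Then $L=L_\circ+O(1/h)$ and $v^\top L=(1-\mu/h)v^\top$, so $L$ is Schur. Set
$$\hat B_0=-\mathcal L_L(Q+K_1^\top RK_1)^{-1}L^{-\top}K_1^\top R,\qquad\hat A_0=L-\hat B_0K_1 .$$
Then $\Gamma(\hat\theta_0,K_1)=0$, so $K_1=K^*(\hat\theta_0)$. By (6), $\hat B_0=\hat B_\circ+o(1)$. Together with (10), this gives
$$\Xi=\Xi_\circ+o(1),\qquad q=\xi+o(1).\tag{12}$$

Consider all plants and initializations such that:

- $H_0\succ0$, and $K_1$ stabilizes both $\theta$ and $\hat\theta_0$;
- each of $\theta,\Xi,q,K,X,D,\rho,\zeta^2h,h\Gamma$ differs by less than $\zeta$ from its value at the point just constructed.

This set is open and nonempty. It remains so if we impose $K_1=K^*(\hat\theta_0)$ and drop $K_1$ from the coordinates, because $K^*$ is continuous. Let $\mathcal U$ be its slice at $\theta=\theta_\circ$, and take $\eta=\zeta^3$.

Fix a norm on $\mathcal N$ in which $L_\circ$ is a contraction. Fix $\delta>0$ small and then $C_X$ large, both independently of $\zeta$. We prove by induction that, at the start of every episode,
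$$\begin{gathered}\|\Xi-\Xi_\circ\|\le\delta,\qquad\|K-K_\circ\|\le\delta,\qquad\|X\|\le C_X,\\ \operatorname{dist}\big((D,\rho),\mathcal O\times\{\rho_*\}\big)\le\delta,\qquad K\text{ stabilizes }\hat\theta,\qquad\|\Gamma\|\le1/h .\end{gathered}\tag{13}$$
This holds initially. Assume it for episodes $1,\dots,i$. The estimates in B.4 and B.5 apply to each of these episodes.

### B.4 RLS analysis

Let $\Delta$ denote the change over one sample. Suppose $\Xi,X,D$ are bounded and $z^2$ is of exact order $\zeta$. Since $\Delta h=z^2$, the variable $h$ is of exact order $\zeta^{-2}+\zeta t$. Hence
$$he/z=O(\sqrt\zeta),\qquad\sum_th^{-2}=O(\zeta).\tag{14}$$
From (2) and (9), $d^\top\Omega d=o(1)$ and
$$\Delta x=O(z/h),\qquad\Delta\hat\theta=O(h^{-2}),\qquad\zeta\Delta\Omega=O(h^{-2}),\qquad\Delta\bar d=\frac{z(d-z\bar d)}{h+z^2}=O(\zeta h^{-2}).$$
While the gain is held, $\Delta D=-ze=o(1)$. Also
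$$X^+=X+\frac h{z^+}\Big(I-\frac xzv^\top\Big)\Delta x+o(1).\tag{15}$$
As $\tau$ is fixed, these formulas show that the assumed bounds persist through each episode.

The increment $\Delta g=z\Delta x$ is not summable in absolute value, but it nearly telescopes:
$$\Delta\Big(g-zx+\frac{z^2}2\bar x\Big)=-(x-z\bar x)\Delta z+O(\zeta h^{-2})=O(\zeta h^{-2}).$$
Both $zx$ and $z^2\bar x$ are $O(\zeta)$. Summing the increments and using (12) and (14), we obtain
$$\Xi=\Xi_\circ+o(1)\qquad\text{up to the end of episode }i.\tag{16}$$

We next show that
$$K=K_\circ+o(1).\tag{17}$$
Let $K^\dagger$ be any limit point of these gains as $\zeta\to0$, and let $L^\dagger=\hat\theta_\circ F_{K^\dagger}$. Boundedness of $D$ gives $K^\dagger\xi=K_\circ\xi$. By (7), $v_{L^\dagger}=v$, and $L^\dagger$ is Schur on $\mathcal N$ because $\delta$ is small. The singular term of (5) does not contribute to $\Gamma$ on $\ker v_L^\top$. Passing to the limit in $\|\Gamma\|\le1/h$ therefore gives
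$$\big(RK^\dagger+\hat B_\circ^\top\mathcal R_{L^\dagger}(Q+K^{\dagger\top}RK^\dagger)L^\dagger\big)x=0\qquad(x\in\mathcal N).$$
By (7), $\hat\theta_\circ$ restricts to a system with state space $\mathcal N$. The last equation says that $K^\dagger|_{\mathcal N}$ is its optimal gain. By (8), so is $K_\circ|_{\mathcal N}$. Uniqueness gives $K^\dagger=K_\circ$, which proves (17).

Now insert (16) and (17) into (9) and (15). For each sample,
$$X^+=L_\circ X+(I-\xi v^\top)B_\circ D+o(1),\qquad\frac{z^+}z=1+\frac{y-\mu+o(1)}h .\tag{18}$$
The first relation preserves $\|X\|\le C_X$ if $C_X$ is large enough.

From here on, unprimed variables refer to the start of an episode and primed variables to the start of the next. Summing (2) over the episode and using $CF_{K_\circ}=0$ gives
$$\hat\theta'-\hat\theta=\frac\rho{\pi h^2}\Big[\big(\xi+(B_\circ-\hat B_\circ)D\big)(\Sigma D)^\top C+o(1)\Big].$$
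In particular,
$$(\hat\theta'-\hat\theta)F_K=o(h^{-2}),\qquad(\hat B'-\hat B)^\top v=\frac{\rho y\Sigma D+o(1)}{\pi h^2}.\tag{19}$$

### B.5 PI analysis

Let $L=\hat\theta F_K$ and $P=P(\hat\theta,K)$. Let $\tilde K=K+O(1/h)$ be any gain, and let $\tilde L$ be its closed-loop matrix for either $\hat\theta$ or $\hat\theta'$. The value of $D$ belonging to $\tilde K$ is bounded. Multiply (10) by $v_{\tilde L}^\top$ and use (7), (12) and (16). This gives
$$h(1-\lambda_{\tilde L})=\mu+o(1).\tag{20}$$
So every such gain stabilizes both estimates. By (5),
$$P=h(\pi+o(1))\,v_Lv_L^\top+O(1).\tag{21}$$
The vector $\Gamma\xi_L=RK\xi_L+\lambda_L\hat B^\top P\xi_L$ is bounded. Hence
$$\hat B^\top v_L=O(1/h).\tag{22}$$

It follows that $v_L^\top\tilde L=\lambda_Lv_L^\top+O(h^{-2})$. The eigenvalue near $1$ is simple and uniformly separated from the others, so $v_{\tilde L}=v_L+O(h^{-2})$. Thus $\hat B'^\top v_{\tilde L}=O(1/h)$. With (5) and (20), this gives the key bound
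$$\|\hat B'^\top\mathcal L_{\tilde L}(W)\|=O(\|W\|).\tag{23}$$

*Rule (PI).* Put $L^\flat=\hat\theta'F_K$ and $G^\flat=R+\hat B'^\top P\hat B'$. By (5) and (22), $G^\flat=G+o(1)$ and $\hat B'^\top P=O(1)$. The update is
$$K'=K-(G^\flat)^{-1}(RK+\hat B'^\top PL^\flat),$$
where
$$RK+\hat B'^\top PL^\flat=\Gamma+(\hat B'-\hat B)^\top PL+O(h^{-2}).$$
By (19) and (21),
$$h(K'-K)=-G^{-1}\big(h\Gamma+\rho y\Sigma Dv^\top\big)+o(1).\tag{24}$$
So $K'=K+O(1/h)$, and $K'$ stabilizes $\hat\theta'$.

Let $L'=\hat\theta'F_{K'}$ and $P'=P(\hat\theta',K')$. Completing the square gives $P'-P=\mathcal L_{L'}(W)$, where
$$W=L^{\flat\top}PL^\flat-L^\top PL-(K'-K)^\top G^\flat(K'-K).$$
By (19), (21) and (24), $W=o(1/h)$. Since $RK'+\hat B'^\top PL'=0$, the bound (23) yields
$$\Gamma'=\hat B'^\top\mathcal L_{L'}(W)L'=o(1/h).\tag{25}$$

*Rule (CE).* Run exact policy iteration on $\hat\theta'$, starting from the gain $K'$ just constructed. A step with residual $\Gamma^{(j)}$ changes the gain by at most $\|R^{-1}\|\|\Gamma^{(j)}\|$. The computation leading to (25), now with an unchanged model, gives $\Gamma^{(j+1)}=O(\|\Gamma^{(j)}\|^2)$ as long as the gains remain within $1/h$ of $K'$. The first residual is $o(1/h)$, so they do remain there, and their total displacement is $o(1/h)$. Hence $K^*(\hat\theta')=K'+o(1/h)$. Thus (24) also holds for rule (CE), whose new residual is zero.

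### B.6 The interconnection

At the start of each episode $h\Gamma=o(1)$, by the initialization or by B.5. Since $v^\top\bar x=1$, equations (18) and (24) give
$$D'=\Phi(D,\rho)+o(1),\qquad\rho'=\rho+\frac{2\tau}h\big(f(D,\rho)+o(1)\big).$$
Also $h'/h=1+o(1)$. For small $\zeta$, Lemma 1 with $\gamma=2\tau/h$ shows that $(D',\rho')$ is within $\delta$ of $\mathcal O\times\{\rho_*\}$. The other conditions in (13) were established in B.4 and B.5. This closes the induction.

Now fix such a $\zeta$. Item 1 follows from B.3 and (20). Item 2 holds because $\rho$ stays near $\rho_*$ and $x/z$ stays near $\xi$.

The increments of $\hat\theta$ are summable, so $\hat\theta_i$ has a limit $[\hat A_\infty\ \ \hat B_\infty]$. Since $h\to\infty$, equations (20) and (22) show that any limit point $v_\infty\neq0$ of $v_L$ satisfies $v_\infty^\top\hat B_\infty=0$ and $v_\infty^\top\hat A_\infty=v_\infty^\top$. The limit is therefore unstabilizable. Finally, $h$ grows linearly in $i$, so (21) completes item 3. ∎

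### B.7 Proof of Corollary 1

Take $A_\circ=\operatorname{diag}(1,\frac12,\dots,\frac12)$, any $B_\circ$ with nonzero first row, and $K_\circ=0$. Modify B.3 by choosing
$$\bar d=F_{K_\circ}\xi,\qquad \theta=\theta_\circ+\frac{1-\mu}h\,\xi\ell^\top .$$
Again $g=(1-\mu)\xi$, and the rest of the proof is unchanged.

Now $H_0$ is block diagonal with respect to $(x,u)$. Separate linear changes of the state and input coordinates turn it into $\alpha I$. The algorithm is equivariant under these changes when $Q$ and $R$ are transformed accordingly. The slice of the resulting open set at $H_0=\alpha I$ is nonempty and open in the remaining variables. ∎

## Appendix C: Proof of Theorem 2

### C.1 Coordinates and initialization

Change the input coordinates so that $B=[0\ \ 1]$ and $R=r_0I$ with $r_0>0$. Index the entries of $d=(x,u_1,u_2)$ by $0,1,2$. When $|u_1|\to\infty$ and $d/u_1\to(0,1,0)$, the squared normalizing factor is asymptotic to a constant times $u_1^2$. We absorb this constant into $\Omega$.

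Write $\hat\theta=[\hat a\ \ \beta_1\ \ \beta_2]$ and $\beta=(\beta_1,\beta_2)^\top$. Under both rules the gain has the form
$$K=-k\beta/\|\beta\|^2$$
for a scalar $k$, and the estimated closed-loop pole is $\hat a-k$. Define
$$\gamma=\Omega_{11},\qquad\chi=\frac{\Omega_{12}}{\beta_1},\qquad y=\frac{2a-1}6-\frac{\beta_2}{2\beta_1^2},\qquad\rho=\chi+\nu,$$
where the constant $\nu$ is chosen next. The governing maps will be
$$\Phi(y,\rho)=y+y(\rho-y),\qquad f(y,\rho)=\big(1+2(\rho-\nu)\big)y-\rho .$$

Take $\rho_*>\sqrt8$ close to $\sqrt8$, and choose $\nu$ so that $1+2(\rho_*-\nu)=\rho_*/M(\rho_*)$. On the three-cycle $\mathcal O$ of Lemma 2,
$$\bar f(\rho_*)=0,\qquad\bar f'(\rho_*)=\frac{\rho_*M'(\rho_*)}{M(\rho_*)}+2M(\rho_*)-1 .$$
As $\rho_*\downarrow\sqrt8$, $M(\rho_*)$ has a positive limit and $M'(\rho_*)\to-\infty$. Fix $\rho_*$ with $\bar f'(\rho_*)<0$, so that Lemma 1 applies. Define $s$ by
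$$\nu=\frac{2a-1}6-\frac{2s}3 .$$

For small $\zeta>0$, initialize with $\hat a=2$ and $\beta_1=\zeta$, and choose $\beta_2$ so that $y\in\mathcal O$. Set
$$\Omega=\begin{bmatrix}4s^2+1&0&s\\0&\zeta&(\rho_*-\nu)\zeta\\s&(\rho_*-\nu)\zeta&\frac12\end{bmatrix}\succ0 .$$
Let $\mathcal V$ be the open set on which $\Omega\succ0$ and each of $\hat a,\Omega,y,\rho,\gamma/\zeta,\beta_1/\zeta$ differs from its value here by less than $\zeta$. Take $\eta=\zeta$. The symbols $O(\cdot)$ and $o(1)$ are used as in B.2.

We prove by induction that
$$\begin{gathered}\operatorname{dist}\big((y,\rho),\mathcal O\times\{\rho_*\}\big)\le0.02,\qquad0<\beta_1\le2\gamma,\qquad|x_t|\ge2^{t-1}|x_1|,\\|\hat a-2|\le0.02,\qquad|k-\tfrac32|\le0.02 .\end{gathered}\tag{26}$$
In particular, $y\ge0.55$ under (26). The initial bound on $k$ is verified in C.3. Assume (26) up to the current time.

### C.2 RLS analysis

By (4) and (26), $w$ and $e$ are $o(|x|)$. Since $\beta_2=O(\beta_1^2)$,
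$$u_1=-\frac{kx}{\beta_1}(1+o(1)),\qquad u_2=-kx\Big(\frac{\beta_2}{\beta_1^2}+o(1)\Big).\tag{27}$$
Let $\phi=d/u_1=(O(\beta_1),1,O(\beta_1))$ and $r=(x^+-\hat\theta d)/u_1=O(\beta_1)$.

The matrix $\Omega$ is decreasing, hence bounded, and positive definiteness gives $|\Omega_{01}|=O(\sqrt\gamma)$. Therefore
$$(\Omega\phi)_0=O(\sqrt\gamma),\qquad(\Omega\phi)_1=\gamma(1+o(1)),\qquad(\Omega\phi)_2=O(\beta_1).$$
The normalized update is
$$\hat\theta^+=\hat\theta+(1+o(1))\,r(\Omega\phi)^\top,\qquad\Omega^+=\Omega-(1+o(1))\,\Omega\phi\phi^\top\Omega,\tag{28}$$
where the factors $1+o(1)$ are scalars. In particular,
$$\gamma^+=\gamma-\gamma^2(1+o(1)).$$
So $1/\gamma$ grows by at least $\frac12$ per step, and $\sum_t\gamma^{3/2}=O(\sqrt\zeta)$. The increments of $\hat a$, $\Omega_{22}$ and $\Omega_{02}$ are $O(\gamma^{3/2})$. Up to the next time step, we thus have
$$\hat a=2+o(1),\qquad\Omega_{22}=\tfrac12+o(1),\qquad\Omega_{02}=s+o(1).\tag{29}$$
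Equation (28) also gives $\|\beta^+\|/\|\beta\|=1+o(1)$.

### C.3 PI analysis

For a kernel $P$ put $\Pi=P\|\beta\|^2/r_0$. Policy improvement gives $k=\hat a\Pi/(1+\Pi)$.

The Riccati equation reads
$$\Pi=\frac{Q\|\beta\|^2}{r_0}+\frac{\hat a^2\Pi}{1+\Pi},$$
and its positive solution is $3+o(1)$. So $k=\frac32+o(1)$ initially, and at every step under rule (CE).

Under rule (PI), evaluation gives
$$\Pi=\frac{k^2+Q\|\beta\|^2/r_0}{1-(\hat a-k)^2},\qquad\text{and hence}\qquad k^+=\frac{2k^2}{4k-3}+o(1).$$
The limiting map fixes $\frac32$ and is a contraction on $|k-\frac32|\le0.02$. So again $k=\frac32+o(1)$ up to the next step. The estimated closed-loop pole is $\frac12+o(1)$.

### C.4 The interconnection

Substituting $k=\frac32+o(1)$ and (29) into (3) and (27) gives
$$\frac{x^+}x=\frac12+3y+o(1),\qquad r=-\beta_1(2y+o(1)),\qquad(\Omega\phi)_2=\beta_1(\rho-y+o(1)).$$
Since $y\ge0.55$, the first relation gives $|x^+|\ge2|x|$. By (28),
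$$\begin{aligned}\beta_1^+&=\beta_1\big(1-\gamma(2y+o(1))\big),\\ \beta_2^+&=\beta_2-\beta_1^2\big(2y(\rho-y)+o(1)\big),\\ \Omega_{12}^+&=\Omega_{12}-\gamma\beta_1(\rho-y+o(1)).\end{aligned}$$
Thus $\beta_1$ stays positive, so every estimate is controllable. Because $2y\ge1.1$, the ratio $\beta_1/\gamma$ decreases. In the coordinates $(y,\rho)$, these updates read
$$y^+=\Phi(y,\rho)+o(1),\qquad\rho^+=\rho+\gamma\big(f(y,\rho)+o(1)\big).$$
For small $\zeta$, Lemma 1 with $\delta=0.02$ gives the remaining condition of (26) at the next step. This closes the induction and proves the theorem. ∎
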